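\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{How accurate must a guide tree be?\\ A square-root law for short edges in rapid radiations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A guide tree, such as a species tree, is often used to help reconstruct a gene tree from short sequences. This is known to preserve consistency. We ask what it gains and how accurate the guide has to be.

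We consider the two-state and Jukes--Cantor models on trees with $n$ taxa and bounded diameter. The targets are edges of length about $t$, polynomially small in $n$, with at least $M$ lineages within distance $O(t)$ of each end. Suppose that the guide leaves each taxon in its correct position with probability $\rho\le1/2$ and shuffles the others. If $\rho^2M\ge C\log n$, a polynomial-time estimator recovers all such edges from $O(t^{-1}\log^4n)$ sites, in place of the usual $t^{-2}$. With high probability it returns no false edge, whatever the guide.

The threshold is sharp in the statistical query model. If $\rho^2M=o(\log n)$ and $10\log n\le M\le\sqrt n$, then on trees with one internal edge every algorithm making polynomially many queries needs the precision of $t^{-2+o(1)}$ sites. For a family with $M$ of order $\log n$, the same sequence length is needed by all polynomial-time algorithms, under a quasi-polynomial planted clique hypothesis. With unlimited computation and $M\ge C\log n$, the rate $t^{-1}\log^4n$ needs no guide. Up to logarithmic factors, the benefit of the guide in these problems is therefore computational.
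\end{abstract}

\noindent\emph{Keywords:} phylogenetics, gene tree, guide tree, sequence length requirement, statistical queries.

\section{Introduction}

A single gene often has too few sites to resolve its own history. The difficulty is greatest in a rapid radiation, where many lineages separate in a short time and then evolve independently for much longer. A common remedy is to supply a second tree on the same taxa, usually an estimated species tree, and let it guide the reconstruction \cite{Wu}.

Dinh, Ho, Suchard and Matsen \cite{Dinh} gave this practice a theoretical basis. They penalized the likelihood by the squared Billera--Holmes--Vogtmann (BHV) distance \cite{BHV} to the guide. They proved consistency for every guide, and showed that edges longer than a threshold $t$ are recovered from sequences of polynomial length. Their bound grows at least like $t^{-8}$, even when the guide is exact. Methods with no guide already achieve a dependence of $t^{-2}$ \cite{ESSW,DMR,GMS}. It therefore remained to show that a guide can do something that unguided methods cannot, and to find out how good it must be to do so.

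For four taxa with fixed pendant edges, order $t^{-2}$ sites are necessary \cite{SS,FS,MS}. The situation is different when many lineages leave from near each end of the edge. A vote among them reveals the state at that end, so individual substitutions on the edge become visible. One may then hope to use about $t^{-1}$ sites. To hold the vote, however, one must know which taxa to ask. This is information that a guide tree can provide.

In this paper, we determine how much of that information is needed. We work with trees of bounded diameter and arbitrary topology. The edge lengths are unknown and have no lower bound. For this summary, take $t$ polynomially small in the number $n$ of taxa, and consider edges of length about $t$ with $M\ge C\log n$ lineages within distance $O(t)$ of each end.

\begin{enumerate}
\item \emph{Checking an edge needs no guide.} Given a proposed split, a polynomial-time procedure uses $O(t^{-1}\log^4n)$ sites to accept it if it is such an edge and to reject it if it is false (Theorem \ref{thm:confirm}). Exhaustive search thus recovers these edges at the same sequence length.
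\item \emph{A mostly wrong guide is enough to find the edges.} Let the guide keep each taxon in place with probability $\rho\le1/2$ and shuffle the rest. If $\rho^2M\ge C\log n$, the search can be done in polynomial time (Theorem \ref{thm:main}). Some distortion of lengths and some nonrandom errors are also allowed.
\item \emph{A weaker guide is not enough.} If $\rho^2M=o(\log n)$ and $M\le\sqrt n$, algorithms that make polynomially many statistical queries cannot improve on the exponent in $t^{-2}$ (Theorem \ref{thm:sq}). This bound is unconditional. Theorem \ref{thm:pc} gives a conditional bound for all polynomial-time algorithms, which matches when $M$ is of order $\log n$.
\end{enumerate}

The critical fraction of correctly placed taxa is thus of order $\sqrt{(\log n)/M}$. For a radiation with $M=n^{0.4}$, a guide that keeps a fraction $n^{-0.19}$ of the taxa gives the optimal exponent. A guide that keeps $n^{-0.21}$ of them gives statistical query algorithms no improvement in the exponent.

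Section \ref{sec:frame} sets up the model. Section \ref{sec:sites} studies the sites at which two small sets of taxa disagree, and Section \ref{sec:guide} shows how a scrambled guide proposes splits. Section \ref{sec:sample} combines these into the estimator. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:disc} discusses related work and limitations.

\section{Mathematical framework}\label{sec:frame}

\subsection{Phylogenetic tree and site distribution}

A \emph{tree} has leaves labelled by the taxa $1,\dots,n$, positive edge lengths, and internal vertices of degree at least three. We regard its edges as line segments, write $d$ for the path distance, and write $[y,z]$ for the path between two points. An internal edge divides the taxa into a \emph{split} $A|B$. The tree \emph{displays} $aa'|bb'$ if $[a,a']$ and $[b,b']$ are disjoint.

We use the $r$-state symmetric model with $r$ even and fixed. The case $r=4$ is the Jukes--Cantor model. The state at an arbitrary root is uniform. Along the edges, \emph{refreshes} occur at the points of a Poisson process of rate one, and each refresh replaces the state by an independent uniform state. This fixes the unit of length. The data are the leaf states at $k$ independent sites, generated on a true tree $x^*$.

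Our estimator codes half of the states as $+1$ and half as $-1$. Let $\sigma_z$ be the resulting sign at a point $z$, and let $Y_i$ be the sign at taxon $i$. The sign flips at rate $1/2$, so
\[
\E[\sigma_z\mid\sigma_y]=e^{-d(y,z)}\sigma_y .
\]

\begin{Assumption}\label{as:diam}
The diameter of $x^*$ is at most a known constant $D$. We put $\theta=e^{-D}$.
\end{Assumption}

\subsection{Dense edges}

The estimator takes two lengths $t\le T<1$ as input. Put
\begin{equation}\label{eq:par}
L=\log(n/t),\qquad m=\lceil C_0L\rceil,\qquad
\zeta=\frac{\gamma^2t^2}{Tm^2},\qquad s=\frac{2\gamma\sqrt t}{\theta m}.
\end{equation}
Here $\gamma>0$ is sufficiently small and $C_0$ is sufficiently large, both in terms of $D$. In particular, $e^{-\theta^2m/32}\le t^2$. In Sections \ref{sec:sites}--\ref{sec:sample}, the constants in $O(\cdot)$ depend only on $D$, and not on $\gamma$ or $C_0$. The letter $C$ denotes a large constant chosen after $\gamma$ and $C_0$.

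\begin{Assumption}\label{as:scale}
$0<t\le T\le\gamma\sqrt t/m$.
\end{Assumption}

This implies $T\le s$ and $t\le T\le\gamma^2$. It holds for large $n$ when $t=n^{-a}$ with $a>0$ and $T/t$ is polylogarithmic. Both assumptions are in force through Section \ref{sec:sample}.

Let $e=uv$ be an edge of $x^*$ with split $A|B$, where $u$ is on the side of $A$. For distinct $i,j\in A$, let $h(i,j)$ be the length of $[u,i]\cap[u,j]$. The relation ``$i=j$ or $h(i,j)>T$'' is an equivalence relation on $A$. Its classes are the \emph{lineages} of $A$. The lineages of $B$ are defined in the same way from $v$.

\begin{Definition}[Dense edge]
An edge is \emph{$M$-dense} if its length lies in $[t,T]$ and each of its sides has at least $M$ lineages.
\end{Definition}

For example, an edge of length $t$ between two vertices of degree greater than $M$ is $M$-dense with $T=t$. Suppose instead that all internal edges have lengths in $[t,\lambda t]$, with arbitrary pendant edges. Then every edge with at least $M\ge2$ taxa on each side is $M$-dense with $T=\lambda Mt$. If both sides are complete binary trees, $T=\lambda t\lceil\log_2M\rceil$ suffices.

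\subsection{Guide trees}

As in \cite{Dinh}, a guide tree $x^\circ$ is a tree with edge lengths on the same taxa. We allow two kinds of error. A tree $x'$ first differs from $x^*$ in a nonrandom way, and its labels are then scrambled.

\begin{Definition}[Scrambling]
Let $0\le\rho\le1/2$. Declare each taxon \emph{kept} independently with probability $\rho$, and permute the labels of the other taxa uniformly at random. The result is a \emph{$\rho$-scrambling} of $x'$. The estimator is not told which taxa were kept.
\end{Definition}

Choose an edge of a tree, one of its endpoints $z$, and a radius $R\ge0$. Group the taxa on the side of $z$ by putting two of them together when their paths from $z$ share a length greater than $R$. We call this collection of classes a \emph{fan}. A tree has $O(n^2)$ distinct fans.

\begin{Definition}[Exposed edge]\label{def:exposed}
Let $e$ be an edge of $x^*$ with length in $[t,T]$. The tree $x'$ \emph{$M$-exposes} $e$ if, for each side $A$ of $e$, it has a fan with $M'\ge M$ classes and the following property. After at most $\gamma tM'/(24T)$ classes are discarded, the remaining classes lie in $A$, and taxa in different remaining classes lie in different lineages of $A$.
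\end{Definition}

The tree $x'=x^*$ $M$-exposes every $M$-dense edge. If all its lengths are multiplied by factors in $[1/\lambda,\lambda]$, it still $M$-exposes each such edge that has $M$ lineages per side at the smaller radius $T/\lambda^2$: use fans of radius $T/\lambda$. The arrangement of taxa within a class is irrelevant.

\subsection{Site averages}

Our estimator uses the data only through estimates $\hE f$ of means of functions $f$ of one site, with $|f|\le1$. Call such an estimate \emph{accurate} if
\begin{equation}\label{eq:acc}
|\hE f-\E f|\le\sqrt{\zeta\,\E|f|}+\zeta .
\end{equation}

\begin{Lemma}\label{lem:acc}
Fix at most $n^{2m+2}$ functions, independently of the sites. If
\begin{equation}\label{eq:k}
k\ge C\,\frac{T}{t^2}\,L^4,
\end{equation}
then all their empirical means are accurate with probability at least $1-n^{-2}$.
\end{Lemma}

\begin{proof}
We have $\Var f\le\E|f|$. By Bernstein's inequality, \eqref{eq:acc} fails with probability at most $2e^{-k\zeta/2}$. Condition \eqref{eq:k} gives $k\zeta/2\ge(2m+5)\log n$. Take a union bound.
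\end{proof}

Define $\hat d(i,j)$ by truncating $\hE[Y_iY_j]$ to $[\theta,1]$ and taking minus its logarithm. If the estimates are accurate, then
\begin{equation}\label{eq:dist}
|\hat d(i,j)-d(i,j)|\le2\sqrt\zeta/\theta\le s .
\end{equation}
We also write
\[
\hat g(w;i,j)=\tfrac12\big(\hat d(w,i)+\hat d(w,j)-\hat d(i,j)\big).
\]
This is within $3s/2$ of the distance from $w$ to the median of $w,i,j$. Since $s$ is typically much larger than $t$, these distances do not resolve the edges that we seek.

\section{Properties of discordant sites}\label{sec:sites}

Let $U,V$ be disjoint sets of $m$ taxa, and put $W=U\cup V$. We make no assumption about their positions in $x^*$. A site is \emph{discordant} if it belongs to the event
\[
\cE=\Big\{\sum_{i\in U}Y_i\ge\theta m/2,\quad\sum_{i\in V}Y_i\le-\theta m/2\Big\}.
\]
Put $\hat p=\max\{0,\hE\one_\cE\}$. The \emph{score} of a taxon $w\notin W$ is
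\[
R_w=\tfrac12\Big(\hat p+e^{\hat g(w;\min U,\min V)}\,\hE[Y_w\one_\cE]\Big).
\]
Call $w$ \emph{admissible} if, for any four taxa $i,j,i',j'$ in $W\cup\{w\}$, the three sums
\[
\hat d(i,j)+\hat d(i',j'),\qquad \hat d(i,i')+\hat d(j,j'),\qquad \hat d(i,j')+\hat d(j,i')
\]
differ by at most $34s$. We show that the scores of admissible taxa measure their positions along a single path of $x^*$.

The \emph{core} $\cC$ of $W$ is the smallest subtree of $x^*$ that contains the medians of all triples of distinct taxa in $W$. Let $\ell$ be its total length. Give each taxon $i$ the weight $\theta_i=e^{-d(i,\cC)}\in[\theta,1]$.

Let $y\in\cC$ be a point that is not a vertex. Call $y$ \emph{active} if one component $H_y$ of $x^*\setminus\{y\}$ contains more than half of the weight of $U$ and less than half of the weight of $V$. Let $\pi(y)$ be the probability of $\cE$ given that the sign is $+1$ on $\cC\cap H_y$ and $-1$ on the rest of $\cC$. Define a measure on the active points, and a set for each taxon, by
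\begin{equation}\label{eq:mu}
\mu(dy)=\tfrac14e^{-\ell/2}\pi(y)\,dy,\qquad I_w=\{y\text{ active}:w\in H_y\}.
\end{equation}
Write $|\mu|$ for the total mass of $\mu$.

\begin{Lemma}[Scores]\label{lem:score}
The sets $I_w$ are totally ordered by inclusion. If all estimates are accurate and $w$ is admissible, then $\ell=O(\gamma\sqrt t)$ and
\[
\big|\hat p-|\mu|\big|\le\Delta,\qquad|R_w-\mu(I_w)|\le\Delta,
\qquad\text{where }\Delta=\frac t{200}\Big(1+\sqrt{\hat p/T}\Big).
\]
\end{Lemma}

\begin{proof}
Let $y,y'$ be active. The sets $H_y,H_{y'}$ share a taxon of $U$, and their complements share a taxon of $V$. In a tree, this forces one of $H_y,H_{y'}$ to contain the other. So we cannot have both $y\in I_w\setminus I_{w'}$ and $y'\in I_{w'}\setminus I_w$. This proves the first claim.

\emph{The core is short.} For true distances, the largest and smallest of the three sums differ by twice the length of the central path of the quartet. By admissibility and \eqref{eq:dist}, every quartet in $W\cup\{w\}$ has a central path of length at most $19s$. The tree induced on $W\cup\{w\}$ has fewer than $2m$ internal edges, each contained in such a path. Its core $\cC'\supseteq\cC$ therefore has length
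\[
\ell'\le38ms=O(\gamma\sqrt t).
\]

\emph{One flip explains a discordant site.} The paths from $\cC$ to the taxa of $W$ are edge-disjoint. Given the signs on $\cC$, the $Y_i$ with $i\in W$ are therefore independent. Their means are $\theta_i\sigma_{z(i)}$, where $z(i)$ is the point of $\cC$ nearest to $i$.

Suppose that the conditional mean of $\sum_UY_i$ is nonpositive, or that of $\sum_VY_i$ is nonnegative. Hoeffding's inequality \cite{Hoeffding} then bounds the conditional probability of $\cE$ by $e^{-\theta^2m/8}\le t^2$. This covers the case of no flip on $\cC$. It also covers the case of one flip, unless that flip is at an active point $y$ and leaves $+1$ on $H_y$. Two or more flips occur with probability at most $\ell^2$.

A single flip at $y$ with a specified positive side has density $e^{-\ell/2}/4$. Since $\ell^2+t^2=O(\gamma^2t)$, we obtain
\begin{equation}\label{eq:oneflip}
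\PP(\cE)=|\mu|+O(\gamma^2t),\qquad
\E[\sigma_{z(w)}\one_\cE]=2\mu(I_w)-|\mu|+O(\gamma^2t).
\end{equation}

\emph{Passing from $z(w)$ to $w$.} The path from $\cC$ to $w$ overlaps at most one of the paths from $\cC$ to $W$. The overlap is a segment $J\subseteq\cC'$. Define $Y_w'$ like $Y_w$, but with an independent copy of the flips on $J$. Then
\[
\E[Y_w'\one_\cE]=\theta_w\,\E[\sigma_{z(w)}\one_\cE].
\]
The event $Y'_w\ne Y_w$ has probability at most $\ell'$ and is independent of the flips on $\cC$. Hence $\PP(\cE,\,Y'_w\ne Y_w)\le\ell\ell'+t^2=O(\gamma^2t)$.

The exponent in the score differs from $d(w,\cC)$ by at most $\ell'+3s/2=O(\gamma\sqrt t)$. Also $|\E[Y_w\one_\cE]|\le\PP(\cE)=O(\gamma\sqrt t)$. It follows that
\begin{equation}\label{eq:norm}
e^{\hat g(w;\min U,\min V)}\,\E[Y_w\one_\cE]=2\mu(I_w)-|\mu|+O(\gamma^2t).
\end{equation}

\emph{Estimation error.} Accuracy gives $\PP(\cE)\le2\hat p+3\zeta$. So the errors in $\hat p$ and in $\hE[Y_w\one_\cE]$ are at most
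\[
\sqrt{2\zeta\hat p}+3\zeta=O\big(\gamma t\,(1+\sqrt{\hat p/T})\big).
\]
Combine this with \eqref{eq:oneflip}, \eqref{eq:norm} and $\hat g\le D$, and take $\gamma$ small.
\end{proof}

We say that $(U,V)$ \emph{certifies} $aa'|bb'$ if these four taxa are admissible, $\hat p\le4T$, and
\[
\min\{R_a,R_{a'}\}-\max\{R_b,R_{b'}\}\ge t/10 .
\]

\begin{Corollary}\label{cor:sound}
If all estimates are accurate, then $x^*$ displays every certified quartet.
\end{Corollary}

\begin{proof}
Here $\Delta\le3t/200$, so both $I_a$ and $I_{a'}$ have greater mass than both $I_b$ and $I_{b'}$. The four sets are nested. Hence some active point belongs to the first two and to neither of the last two. That point separates $a,a'$ from $b,b'$.
\end{proof}

\section{Properties of the guide tree}\label{sec:guide}

For each fan of $x^\circ$, draw one taxon uniformly from each class, and call the resulting set $G$ the \emph{sample} of the fan. Let $\bar Y$ be the average sign of all $n$ taxa at a site, and let $\bar Y_K$ be the average over a set $K$. Let $\varphi(z)$ be $4z/\theta$ truncated to $[-1,1]$. For each sample $G$ and each $1\le j\le n$, define the \emph{probe}
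\[
F_{G,j}=\varphi\Big(\bar Y+\frac1j\sum_{i\in G}(Y_i-\bar Y)\Big).
\]
Centering at $\bar Y$ cancels the misplaced taxa up to a square-root fluctuation, however they are related in $x^*$.

We say that $G$ \emph{tracks} a side $A$ of an edge if there is a set $K\subseteq G\cap A$ of at least $m$ taxa, all in different lineages, such that
\begin{equation}\label{eq:track}
\PP\Big(\Big|\sum_{i\in G\setminus K}(Y_i-\bar Y)\Big|>\frac{\gamma t|K|}{T}\Big)\le t^2 .
\end{equation}
The probability here is over one site, with $G$ and $K$ fixed.

\begin{Lemma}[Scrambled guides track]\label{lem:track}
Suppose that $x'$ $M$-exposes $e$, that $x^\circ$ is a $\rho$-scrambling of $x'$, and that
\begin{equation}\label{eq:law}
\rho^2M\ge C\,(T/t)^2L .
\end{equation}
With probability at least $1-n^{-4}$, each side of $e$ is tracked by a sample.
\end{Lemma}

\begin{proof}
Fix a side $A$ and the fan from Definition \ref{def:exposed}. We may generate its sample by first choosing one leaf position from each of its $M'$ classes in $x'$ and then scrambling. Write $G=K\cup K'\cup G'$, where $K$ consists of the kept taxa chosen from remaining classes, $K'$ of the kept taxa chosen from discarded classes, and $G'$ of taxa that were not kept. The taxa of $K$ lie in different lineages of $A$.

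Since $n\ge M$, condition \eqref{eq:law} forces $n$ to be large. By Chernoff bounds, with probability at least $1-n^{-5}$,
\begin{equation}\label{eq:chern}
|K|\ge\frac{\rho M'}3\ge m,\qquad |K'|\le\frac{\gamma t\rho M'}{12T},\qquad
\text{at least $n/3$ taxa are not kept}.
\end{equation}

Fix a site pattern, and put $z_i=Y_i-\bar Y$ and $\Lambda=\log(n^5/t^2)$. The sum of the $z_i$ over all taxa that are not kept has mean zero. By Hoeffding's inequality, its absolute value exceeds $\sqrt{2n\Lambda}$ with probability at most $2e^{-\Lambda}$.

Given the kept set, $G'$ is a uniform sample without replacement of at most $M'$ of the other taxa. Hoeffding's inequality also holds for such samples. So $\sum_{G'}z_i$ differs from its conditional mean by more than $\sqrt{2M'\Lambda}$ with probability at most $2e^{-\Lambda}$. Outside these two events, and on \eqref{eq:chern},
\[
\Big|\sum_{i\in G'}z_i\Big|\le\frac{3M'}n\sqrt{2n\Lambda}+\sqrt{2M'\Lambda}\le6\sqrt{M'\Lambda}.
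\]

Now average over the site pattern and apply Markov's inequality. Except with probability $5n^{-5}$ over the guide and sample, \eqref{eq:chern} holds and the last bound fails on a set of patterns of probability at most $t^2$. For all other patterns,
\[
\Big|\sum_{i\in G\setminus K}z_i\Big|\le2|K'|+6\sqrt{M'\Lambda}
\le\frac{\gamma t\rho M'}{3T}\le\frac{\gamma t|K|}T,
\]
where the middle inequality uses \eqref{eq:law}. Apply this to both sides of $e$.
\end{proof}

For an ordered pair of probes $F,F'$, define
\begin{equation}\label{eq:ratio}
Q_w=\frac{\hE[Y_w(F-F')]}{\hE[Y_wF']},\qquad 1\le w\le n,
\end{equation}
with $Q_w=0$ if the denominator vanishes.

\begin{Lemma}[Probes order the taxa]\label{lem:order}
Let $e$ have split $A|B$ and length in $[t,T]$. Suppose that both sides are tracked by samples and that all estimates are accurate. Then some pair of probes satisfies $\min_{w\in A}Q_w>\max_{w\in B}Q_w$.
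\end{Lemma}

\begin{proof}
Let $e=uv$, and let $G$ track $A$ with subset $K$. Put $F=F_{G,|K|}$ and $F_0=\varphi(\bar Y_K)$. Define $F'$ and $F_0'$ in the same way for $B$.

For $i\in K$, consider the point of $[u,i]$ at distance $\min\{T,d(u,i)\}$ from $u$. The fraction of these points whose sign differs from $\sigma_u$ has mean at most $T/2$. It exceeds $\theta/8$ with probability at most $4T/\theta$. Given the signs within distance $T$ of $u$, the $Y_i$ with $i\in K$ are independent. If the fraction is at most $\theta/8$, the conditional mean of $\sigma_u\bar Y_K$ is at least $3\theta/4$. Therefore
\[
\PP(\sigma_u\bar Y_K<\theta/2)\le4T/\theta+e^{-\theta^2m/32}\le5T/\theta .
\]

Outside the event in \eqref{eq:track}, the arguments of $\varphi$ in $F$ and $F_0$ differ by at most $\gamma t/T\le\theta/4$. Then $F=F_0=\sigma_u$ if $\sigma_u\bar Y_K\ge\theta/2$, and $|F-F_0|\le4\gamma t/(\theta T)$ otherwise. The same holds on the other side. Since $\PP(\sigma_u\ne\sigma_v)\le T$, we get
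\begin{equation}\label{eq:ideal}
\E|F-F_0|+\E|F'-F'_0|=O(\gamma t),\qquad\E|F_0-F_0'|=O(T).
\end{equation}
Moreover, $\alpha=\E[\sigma_uF_0]$ and $\beta=\E[\sigma_vF'_0]$ both lie in $[1/2,1]$.

Given $\sigma_u$, the signs on the side of $A$ can be generated as increasing functions of independent uniform variables, one for each edge. Both $F_0$ and $Y_w$, for $w\in A$, are increasing functions of these signs. By Harris's inequality \cite{Harris}, their conditional covariance is nonnegative. Since $\varphi$ is odd, $\E[F_0\mid\sigma_u]=\alpha\sigma_u$. Using the Markov property across $e$ for the second relation, we find
\[
\E[Y_wF_0]\ge e^{-d(w,u)}\alpha,\qquad\E[Y_wF'_0]=e^{-d(w,v)}\beta\qquad(w\in A).
\]
Symmetrically,
\[
\E[Y_wF_0]=e^{-d(w,u)}\alpha,\qquad\E[Y_wF'_0]\ge e^{-d(w,v)}\beta\qquad(w\in B).
\]
Thus $Q_w^0=\E[Y_w(F_0-F_0')]/\E[Y_wF_0']$ is at least $e^t\alpha/\beta-1$ on $A$ and at most $e^{-t}\alpha/\beta-1$ on $B$. These bounds differ by at least $t$.

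The denominator of $Q^0_w$ is at least $\theta/2$, and its numerator is $O(T)$. By \eqref{eq:acc} and \eqref{eq:ideal}, passing to $Q_w$ changes the numerator by $O(\gamma t+\sqrt{\zeta T})=O(\gamma t)$ and the denominator by $O(\gamma t+\sqrt\zeta)$. As $T\sqrt\zeta\le\gamma t$, we have $|Q_w-Q_w^0|=O(\gamma t)<t/2$.
\end{proof}

\section{Sample complexity of the guided estimator}\label{sec:sample}

\subsection{Confirming a split}

Lemma \ref{lem:order} gives a list of candidate splits, most of them false. To confirm a true one, we need sets $U,V$ for which discordant sites are rare. A first choice may fail because much of $U$ or $V$ lies in one lineage. In that case the scores identify the lineage, and we can thin it and try again.

Let $A|B$ be a partition of the taxa with $|A|,|B|\ge2$. Fix $b_0\in B$. For distinct $i,j\in A$, put
\[
\hat h(i,j)=\hat g(b_0;i,j)-\min_{i',j'\in A,\ i'\ne j'}\hat g(b_0;i',j').
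\]
Define $\hat h$ on $B$ symmetrically. The procedure \textsc{Confirm} performs the following steps for every choice of distinct $a,a'\in A$ and distinct $b,b'\in B$. It accepts if it never rejects.

\begin{enumerate}
\item Greedily choose a maximal set $S_A\subseteq A\setminus\{a,a'\}$ such that $\hat h(i,j)\le4s$ for all distinct $i\in S_A$ and $j\in S_A\cup\{a,a'\}$. Choose $S_B$ likewise.
\item Reject if $|S_A|<2m$ or $|S_B|<2m$. Otherwise draw uniform $m$-subsets $U\subset S_A$ and $V\subset S_B$, and compute $\hat p$ and the scores.
\item If $\hat p\le4T$, check whether $(U,V)$ certifies $aa'|bb'$. If so, move to the next quartet. If not, reject.
\item If $\hat p>4T$, form the sets
\begin{align*}
Z_A&=\Big\{i\in S_A\setminus U:\ R_i\ge\min_{j\in S_A\setminus U}R_j+\hat p/4\Big\},\\
Z_B&=\Big\{i\in S_B\setminus V:\ R_i\le\max_{j\in S_B\setminus V}R_j-\hat p/4\Big\}.
\end{align*}
For each of these sets that is nonempty, delete all but one of its members from $S_A$ or $S_B$. Reject if nothing was deleted. Otherwise return to step 2.
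\end{enumerate}

Each quartet takes at most $n$ rounds, so the running time is polynomial in $n$ and $k$.

\begin{Theorem}[Confirmation]\label{thm:confirm}
Suppose that Assumptions \ref{as:diam} and \ref{as:scale} hold and that $k\ge CTt^{-2}L^4$. With probability at least $1-n^{-2}$, the sites have both of the following properties.
\begin{enumerate}
\item[(i)] Whatever its random choices, \textsc{Confirm} rejects every partition that is not a split of $x^*$.
\item[(ii)] It accepts the split of any $(2m+2)$-dense edge with probability at least $1-n^{-4}$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Over all inputs and random choices, the procedure uses at most $n^{2m+2}$ functions of a site. By Lemma \ref{lem:acc}, we may assume that all their estimates are accurate.

(i) Suppose that $A|B$ is accepted. By Corollary \ref{cor:sound}, every path between two taxa of $A$ is disjoint from every path between two taxa of $B$. The subtrees spanned by $A$ and by $B$ are thus disjoint. They contain all the leaves, so they are joined by a single edge.

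(ii) Let $e=uv$ be the edge, and fix $a,a',b,b'$.

\emph{Step 1 preserves the lineages.} Since $u$ has degree at least three, the minimum of $h$ on $A$ is zero. Hence \eqref{eq:dist} gives $|\hat h-h|\le3s$. By maximality, each taxon $i\in A$ outside $S_A\cup\{a,a'\}$ has $h(i,j)>s\ge T$ for some $j$ in that set. So $S_A$ meets every lineage of $A$ except possibly those of $a$ and $a'$. In particular, it meets at least $2m$ lineages, and so does $S_B$. We show below that step 4 preserves this property.

Every pair constrained in step 1 has $h\le7s$. Let $w\notin W$ belong to $S_A\cup S_B\cup\{a,a',b,b'\}$. All medians of triples in $W\cup\{w\}$ lie within $7s$ of $e$. Their central paths have length at most $14s+T\le15s$, so the three estimated sums differ by at most $34s$. Thus every such $w$ is admissible.

\emph{The active points.} Every interior point of $e$ is active. On the side of $A$, a nonvertex point is active exactly when the subtree beyond it holds more than half of the weight of $U$. Up to vertices, these points form a path starting at $u$, possibly of length zero. Let $\mu_A$ be its mass, and define $\mu_B$ similarly. Then $|\mu|=\mu_A+\mu(e)+\mu_B$, and
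\begin{equation}\label{eq:pos}
\mu(I_i)=
\begin{cases}
\mu_B+\mu(e)+\mu([u,i]),&i\in A,\\
\mu_B-\mu([v,i]),&i\in B.
\end{cases}
\end{equation}
On $e$, Hoeffding's inequality gives $\pi\ge1-2t^2$. By \eqref{eq:mu}, we have $t/5\le\mu(e)\le T/4$.

\emph{Step 3 does not reject.} If $\hat p\le4T$, then Lemma \ref{lem:score} and \eqref{eq:pos} give a gap of at least $t/5-3t/100>t/10$ between the scores. The quartet is certified.

\emph{Step 4 preserves the lineages.} If $\hat p>4T$, then $\Delta\le\hat p/200$. By \eqref{eq:pos}, each $i\in Z_A$ has
\[
\mu([u,i])\ge\hat p/4-2\Delta>T/4 .
\]
The density of $\mu$ is at most $1/4$. So any taxon $i\in A$ with $\mu([u,i])>T/4$ follows the active path for a distance greater than $T$, and all such taxa lie in one lineage. One member of $Z_A$ is retained, so no lineage is lost. The same holds for $Z_B$.

\emph{Step 4 makes progress.} We have $\mu_A+\mu_B\ge\hat p-\Delta-T/4\ge0.92\,\hat p$. By symmetry, assume $\mu_A\ge0.46\,\hat p$. The set $S_A\setminus U$ meets at least two lineages, so it contains a taxon $j$ with $\mu([u,j])\le T/4$.

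Let $H$ be the set of taxa beyond the last edge of the active path on the side of $A$. For $i\in H\cap(S_A\setminus U)$,
\[
R_i-R_j\ge0.46\,\hat p-T/4-2\Delta\ge\hat p/4,
\]
so $i\in Z_A$. The set $H$ holds more than half of the weight of $U$, and hence more than $\theta m/2$ of its taxa. A deletion therefore occurs unless all but at most one of the taxa in $H\cap S_A$ were drawn into $U$.

Condition on the history before the draw. For a fixed side $H$ of an edge with $q=|H\cap S_A|>\theta m/2$, that event has probability at most $q2^{1-q}\le n2^{1-\theta m/2}$, because $|S_A|\ge2m$. Take a union bound over at most $4n$ sets $H$, the two draws, $n$ rounds and $n^4$ quartets. For large $C_0$, the total is at most $n^{-4}$.
\end{proof}

Running the procedure on every partition gives the following bound, with no limit on computation.

\begin{Corollary}\label{cor:search}
Under the hypotheses of Theorem \ref{thm:confirm}, there is an estimator that uses no guide and, with probability at least $1-1/n$, returns all $(2m+2)$-dense edges and no false edge.
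\end{Corollary}

\subsection{Recovering edges with a guide}

The \emph{guided estimator} forms the $O(n^3)$ probes of $x^\circ$. For each ordered pair of probes, it sorts the taxa by \eqref{eq:ratio}. It then runs \textsc{Confirm} on every cut of the sorted list, and also on every split of $x^\circ$. It returns the topology formed by the accepted splits, or the star if they are incompatible. It does not need to know $\rho$ or $M$. Its running time is polynomial in $n$ and $k$, with an absolute exponent.

\begin{Theorem}[Guided recovery]\label{thm:main}
Suppose that Assumptions \ref{as:diam} and \ref{as:scale} hold and that
\[
k\ge C\,\frac T{t^2}\log^4(n/t).
\]
\begin{enumerate}
\item[(i)] With probability at least $1-n^{-2}$, the guided estimator returns only splits of $x^*$. This holds simultaneously for all guides, including guides computed from the same sites.
\item[(ii)] Let $x^\circ$ be a $\rho$-scrambling of a fixed tree $x'$, independent of the sites, and suppose that
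\[
\rho^2M\ge C\,(T/t)^2\log(n/t).
\]
With probability at least $1-1/n$, the estimator returns every edge that $x'$ $M$-exposes. In particular, if $x'=x^*$, it returns every $M$-dense edge.
\end{enumerate}
\end{Theorem}

\begin{proof}
Part (i) is Theorem \ref{thm:confirm}(i). For (ii), the $O(n^7)$ functions in \eqref{eq:ratio} are independent of the sites, so Lemma \ref{lem:acc} applies to them. By Lemmas \ref{lem:track} and \ref{lem:order}, each exposed edge is then a cut of one of the sorted lists, except with probability $n^{-4}$. An exposed edge has at least $M/2\ge2m+2$ lineages per side, so Theorem \ref{thm:confirm}(ii) applies to it. There are fewer than $n$ internal edges. The total probability of failure is at most $2n^{-2}+2n^{-3}\le1/n$.
\end{proof}

\section{Special case: trees with one internal edge}\label{sec:lower}

We now show that the dependence on $t$, $\rho$ and $M$ cannot be improved, in the senses stated below. Fix $g>0$. For a set $A$ of $M$ taxa, let $x_A$ have pendant edges of length $g$ and one internal edge, of length $t$, separating $A$ from the other taxa. Throughout this section, $n\to\infty$ and
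\[
10\log n\le M\le\sqrt n .
\]
The internal edge is $M$-dense with $T=t$.

Draw $A$ uniformly, generate the sites on $x^*=x_A$, and let the guide be a $\rho$-scrambling of $x_A$. The guide equals $x_G$ for some $M$-set $G$. An estimator \emph{succeeds} if it returns a tree with the split $A|A^c$. It may know $g,t,M$ and $\rho$.

Let $P_A$ be the site distribution on $x_A$, and let $P_0$ be the site distribution on the star obtained by contracting the internal edge. Conditioning on whether that edge has a refresh gives
\begin{equation}\label{eq:mix}
P_A=e^{-t}P_0+(1-e^{-t})P'_A .
\end{equation}
Under $P'_A$, the two internal vertices have independent uniform states.

\subsection{Information in the guide}

\begin{Lemma}\label{lem:post}
Put $p_i=\rho\one\{i\in G\}+3M/n$. For large $n$ and every set $S$ of taxa,
\[
\PP(S\subseteq A\mid G)\le2\prod_{i\in S}p_i .
\]
Consequently, an estimator that sees only the guide succeeds with probability $o(1)$. One that also sees $k$ sites succeeds with probability at most $kt+o(1)$.
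\end{Lemma}

\begin{proof}
The law of $(A,G)$ is invariant under relabelling. The probability of a pair thus depends only on the size of its intersection, and is symmetric in the two sets. So, given $G$, the set $A$ is distributed as the image of $G$ under a scrambling.

Each member of this image is either a kept member of $G$, or a taxon that is not kept and has its preimage in $G$. Except with probability $e^{-n/18}$, at least $n/3$ taxa are not kept. In that case, $q$ specified such taxa all have preimages in $G$ with conditional probability at most $(3M/n)^q$. Summing over the kept part of $S$ gives
\[
\PP(S\subseteq A\mid G)\le\prod_{i\in S}p_i+e^{-n/18}.
\]
We may assume $|S|\le M$. The product is then at least $n^{-M}\ge e^{-n/18}$, which proves the first claim.

Each value of $A$ therefore has conditional probability at most $2(2/3)^M\le2n^{-4}$, and a tree has fewer than $n$ splits. This proves the second claim. Finally, by \eqref{eq:mix}, the law of $k$ sites is within total variation distance $kt$ of a law that does not depend on $A$.
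\end{proof}

\subsection{Statistical query algorithms}

A \emph{statistical query algorithm with effective length $k$} sees the whole guide, but reaches the sites only through an oracle. It chooses real functions $f$ of a site, adaptively and possibly at random. For each, the oracle returns some number within $\sqrt{\Var(f)/k}$ of $\E f$. This is the standard error of an average over $k$ sites. Computation between queries is unrestricted.

This is a version of the model of \cite{Kearns,FGRVX}. Pairwise mismatch frequencies, parsimony scores, log-likelihoods and their derivatives are all site averages. The guided estimator is such an algorithm too, since answers with effective length $1/\zeta$ satisfy \eqref{eq:acc}.

\begin{Theorem}[Weak guides]\label{thm:sq}
Fix $a,\varepsilon>0$. Suppose that $t\le n^{-a}$, $k\le t^{-2+\varepsilon}$ and $\rho^2M=o(\log n)$. There is a valid oracle against which every algorithm with effective length $k$ that makes $n^{O(1)}$ queries succeeds with probability $o(1)$.
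\end{Theorem}

\begin{proof}
Condition on $G$. Let $A,A'$ be independent draws from the conditional law, and put $X=|A\cap A'|$. By Lemma \ref{lem:post}, for $\lambda\ge1$,
\begin{equation}\label{eq:mgf}
\E\lambda^X=\sum_S(\lambda-1)^{|S|}\,\PP(S\subseteq A\mid G)^2\le4e^{\lambda\delta},
\end{equation}
where $\delta=\sum_ip_i^2\le2\rho^2M+18M^2/n=o(\log n)$.

Let $\Gamma$ be the transition matrix of a pendant edge, and let $y_i$ be the state of taxon $i$. Extend $P_0$ to include the central state $\xi$ and an independent uniform state $\xi'$. Write $\E_0$ for the resulting expectation, and put
\[
\mathcal L_A=\prod_{i\in A}\frac{\Gamma(\xi',y_i)}{\Gamma(\xi,y_i)},\qquad
\chi=\max_{\xi,\xi'}\sum_y\frac{\Gamma(\xi',y)^2}{\Gamma(\xi,y)} .
\]
The mean of $f$ under $P'_A$ is $\E_0[f\mathcal L_A]$. Conditional independence of the leaves gives $\E_0[\mathcal L_A\mathcal L_{A'}]\le\chi^X$. The constant $\chi\ge1$ depends only on $r$ and $g$.

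The oracle answers $\E_0f$ whenever this is allowed, and the true mean otherwise. Fix a nonconstant query $f$, and normalize it to have mean zero and variance one under $P_0$. For large $n$, \eqref{eq:mix} gives $P_A\ge P_0/2$, so the variance of $f$ under $P_A$ is at least $1/2$. The answer $\E_0f$ is therefore allowed unless
\[
t\,\big|\E_0[f\mathcal L_A]\big|>(2k)^{-1/2}.
\]

Let $\mathcal A$ be the collection of sets $A$ for which this inequality holds with a specified sign of $\E_0[f\mathcal L_A]$. Suppose that it has conditional probability $q>0$. Put $z=t^{-\varepsilon}/4$. Average over $A\in\mathcal A$ and apply the Cauchy--Schwarz inequality. For every fixed $b>0$, we obtain
\[
2z\le\frac1{2kt^2}\le\E\big[\chi^X\mid A,A'\in\mathcal A\big]
\le z+q^{-2}z^{-b}\,\E\chi^{(b+1)X}.
\]
By \eqref{eq:mgf},
\[
q^2\le4z^{-b-1}\exp(\chi^{b+1}\delta)\le n^{-a\varepsilon(b+1)+o(1)}.
\]
Since $b$ is arbitrary, $q$ is smaller than every inverse power of $n$, uniformly in $f$ and $G$.

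Fix the random bits of the algorithm and run it with the answers $\E_0f$. The queries and output of this run depend only on $G$. A union bound over the queries and both signs shows that the actual run is identical with probability $1-o(1)$. Lemma \ref{lem:post} completes the proof.
\end{proof}

Together with Theorem \ref{thm:main}, Corollary \ref{cor:search} and Lemma \ref{lem:post}, this gives the following.

\begin{Corollary}[Square-root law]
Consider the trees $x_A$ with $t=n^{-a}$, for fixed $a>0$, and $C\log n\le M\le\sqrt n$. Let the guide be a $\rho$-scrambling, with $\rho\le1/2$.
\begin{enumerate}
\item[(i)] With unlimited computation, $O(t^{-1}\log^4n)$ sites suffice and $\Omega(t^{-1})$ are necessary, for every $\rho$.
\item[(ii)] If $\rho^2M\ge C\log n$, then $O(t^{-1}\log^4n)$ sites suffice in polynomial time. The same effective length suffices with polynomially many statistical queries.
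\item[(iii)] If $\rho^2M=o(\log n)$, then polynomially many statistical queries require effective length at least $t^{-2+o(1)}$.
\end{enumerate}
\end{Corollary}

\subsection{General polynomial-time algorithms}

The oracle above chooses its errors adversarially, so Theorem \ref{thm:sq} does not itself apply to an algorithm that reads an alignment. For such algorithms we prove a conditional bound. Let $\mathcal G(N)$ be the uniform random graph on $N$ vertices. Let $\mathcal G(N,\kappa)$ be the same graph with a clique added on a uniform set of $\kappa$ vertices.

\begin{Assumption}[Quasi-polynomial planted clique hypothesis]\label{as:pc}
Fix $\eta>0$. Along any sequence with $N\to\infty$ and $\kappa\le N^{1/2-\eta}$, no randomized circuits of size $N^{o(\log N)}$ distinguish $\mathcal G(N)$ from $\mathcal G(N,\kappa)$ with both error probabilities tending to zero.
\end{Assumption}

This is a nonuniform version, for every clique exponent below $1/2$, of the hypothesis studied in \cite{MRS}.

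\begin{Theorem}\label{thm:pc}
Suppose that Assumption \ref{as:pc} holds. Let $g=\log(r+1)$, $10\log n\le M\le\log^3n$, $q=\lfloor n/M\rfloor$ and $e^{-t}=1-1/q$. Suppose that $\rho M=o(\log n)$ and that $k\le t^{-2+\varepsilon}$ for a fixed $\varepsilon\in(0,1)$. Then every polynomial-time estimator given the guide and $k$ sites succeeds with probability $o(1)$.
\end{Theorem}

When $M$ is of order $\log n$, the condition $\rho M=o(\log n)$ is equivalent to $\rho^2M=o(\log n)$.

\begin{proof}
Suppose that an estimator succeeds with probability at least $c>0$ along a subsequence. Put $\kappa=\lceil n^{1-\varepsilon/2}\rceil$ and $N=\kappa q$. Then $\kappa\le N^{1/2-\eta}$ for some fixed $\eta>0$, and $k\le n^{2-\varepsilon}$.

Given a graph on $N$ vertices, form $\lceil n^{\varepsilon/4}\rceil$ disjoint groups, each with $n$ vertices for taxa and $k$ for sites. They use $o(N)$ vertices in all. For an urn with $N$ balls of two colours, $j$ draws with and without replacement differ in total variation by at most $4j/N$ \cite{DF}. In the planted case we may therefore assume, at a cost of $o(1)$, that the vertices used belong to the clique independently with probability $1/q$. The groups are then independent.

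\emph{Simulating the sites.} Here $\Gamma(\xi,y)=(1+\one\{\xi=y\})/(r+1)$, so $2\Gamma(\xi,\cdot)-\Gamma(\xi',\cdot)$ is a probability vector for all $\xi,\xi'$. For each site vertex, draw independent uniform states $\xi,\xi'$. Independently give each taxon in its group a state from $\Gamma(\xi',\cdot)$ if the two vertices are adjacent, and from $2\Gamma(\xi,\cdot)-\Gamma(\xi',\cdot)$ otherwise.

A fair adjacency bit produces the law $\Gamma(\xi,\cdot)$, and a planted edge produces $\Gamma(\xi',\cdot)$. Let $A$ be the set of taxa in the clique. By \eqref{eq:mix}, given $A$, the sites are independent with law $P_A$. Since $n/q=M+o(1)$, we have $|A|=M$ with probability $\Omega(M^{-1/2})$. On that event $A$ is uniform.

\emph{Guessing the guide.} Choose an integer $j_0=o(\log n)$ with $j_0/(1+\rho M)\to\infty$. By Lemma \ref{lem:post} and Markov's inequality, a scrambled guide has $|G\cap A|\le j_0$ with probability $1-o(1)$. Given $A$ and this overlap, $G$ is uniform.

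A uniform $M$-set has overlap exactly $j\le j_0$ with probability at least $n^{-j}/2$. Run the estimator with each of $n^{j_0+1}$ independent uniform guides. With probability $1-o(1)$, every overlap $j\le j_0$ occurs. The first guide with overlap $j$ is uniform among such guides and, given $A$, independent of the sites. Hence, given $|A|=M$, some run succeeds with probability at least $c-o(1)$.

\emph{The test.} Report a planted clique if some returned split has a side of size $M$ that is a clique in the graph. In the planted case, each group yields one with probability $\Omega(M^{-1/2})$, so some group does with probability $1-o(1)$. Since $M\ge3\log_2N$, the graph $\mathcal G(N)$ contains such a clique with probability $o(1)$. The test has size $n^{j_0+O(1)}=N^{o(\log N)}$, contrary to Assumption \ref{as:pc}.
\end{proof}

\section{Discussion}\label{sec:disc}

For dense edges in trees of bounded diameter, about $t^{-1}$ sites are enough to recognize a correct split. The hard part is finding it. A guide tree solves that search problem once its correctly placed taxa outnumber the square-root fluctuation of its misplaced ones.

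The BHV distance, through which the guide enters \cite{Dinh}, does not measure this benefit. In Section \ref{sec:lower}, a guide $x_G$ with $G$ overlapping $A$ but different from it lies at BHV distance $2t$ from $x_A$, because the two splits are incompatible. A guide with $G$ disjoint from $A$ lies at distance $\sqrt2\,t$. Thus a useful guide can be farther from the truth than a useless one. This suggests looking for penalties that give credit for partial overlap between clades.

The $t^{-2}$ law for four taxa is due to Steel and Sz\'ekely \cite{SS}, with extensions in \cite{FS,MS}. A rate of $t^{-1}$ is known for models with infinitely many states, in which substitutions leave no homoplasy \cite{MoS,SL}. Martyn and Steel \cite{MS} discuss adding taxa, and suggest treating a subtree as one taxon with an effective branch length. The use of ancestral reconstruction to shorten sequences goes back to Mossel \cite{Mossel}, and Roch and Sly \cite{RS} use it to analyze maximum likelihood. The adaptive methods of \cite{DMR,GMS} avoid false edges, as ours does. They apply to more general trees and edges, at a cost of $t^{-2}$. Accepting a split when all its quartets are supported is the idea of Buneman \cite{Buneman}; see also \cite{BG}. Our contribution to the upper bound is a certificate that works below the resolution of the estimated distances, together with the means of finding it from a split and of finding the split from a scrambled guide.

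Maximum likelihood phylogeny is NP-hard in the worst case \cite{CT,Roch}. Choo, Dagan, Daskalakis and Kandiros \cite{CDDK} ask about a gap between statistical and computational limits for learning the leaf distribution in total variation, a loss that we do not treat. The scale of our threshold is the one in Ku\v cera's degree test for planted cliques \cite{Kucera}, and noisy side information has been studied for block models in \cite{MX}. Theorem \ref{thm:sq} adapts the average correlation argument of \cite{FGRVX} to the conditional law given the guide. The simulation of sites in Theorem \ref{thm:pc} follows the pattern of the reductions in \cite{BR,MW}.

Several restrictions remain. We assume bounded diameter, a symmetric model and many lineages near the edge, so our theorem does not replace the general guarantee of \cite{Dinh}. Scrambling is a stylized model of error, and we have not analyzed discordance produced by the coalescent or by duplication and loss. The estimator runs in polynomial time, but its exponent is too large for practice. Our lower bounds match in the guide accuracy when $T$ is of order $t$, and we do not know whether the factor $(T/t)^2$ in \eqref{eq:law} is needed. Finally, for $M$ much larger than $\log n$, the threshold is proved sharp only for statistical query algorithms.

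\begin{thebibliography}{99}
\small
\bibitem{BG} V. Berry and O. Gascuel (2000). Inferring evolutionary trees with strong combinatorial evidence. \emph{Theoret. Comput. Sci.} 240.
\bibitem{BR} Q. Berthet and P. Rigollet (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}.
\bibitem{BHV} L. Billera, S. Holmes and K. Vogtmann (2001). Geometry of the space of phylogenetic trees. \emph{Adv. Appl. Math.} 27.
\bibitem{Buneman} P. Buneman (1971). The recovery of trees from measures of dissimilarity. In \emph{Mathematics in the Archaeological and Historical Sciences}. Edinburgh University Press.
\bibitem{CDDK} D. Choo, Y. Dagan, C. Daskalakis and A.-V. Kandiros (2022). Learning and testing latent-tree Ising models efficiently. arXiv:2211.13291.
\bibitem{CT} B. Chor and T. Tuller (2006). Finding a maximum likelihood tree is hard. \emph{J. ACM} 53.
\bibitem{DMR} C. Daskalakis, E. Mossel and S. Roch (2011). Phylogenies without branch bounds: contracting the short, pruning the deep. \emph{SIAM J. Discrete Math.} 25.
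\bibitem{DF} P. Diaconis and D. Freedman (1980). Finite exchangeable sequences. \emph{Ann. Probab.} 8.
\bibitem{Dinh} V. Dinh, L. S. T. Ho, M. A. Suchard and F. A. Matsen IV (2018). Consistency and convergence rate of phylogenetic inference via regularization. \emph{Ann. Statist.} 46. arXiv:1606.03059.
\bibitem{ESSW} P. Erd\H os, M. Steel, L. Sz\'ekely and T. Warnow (1999). A few logs suffice to build (almost) all trees (I). \emph{Random Structures Algorithms} 14.
\bibitem{FGRVX} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64.
\bibitem{FS} M. Fischer and M. Steel (2009). Sequence length bounds for resolving a deep phylogenetic divergence. \emph{J. Theoret. Biol.} 256.
\bibitem{GMS} I. Gronau, S. Moran and S. Snir (2012). Fast and reliable reconstruction of phylogenetic trees with indistinguishable edges. \emph{Random Structures Algorithms} 40.
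\bibitem{Harris} T. Harris (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56.
\bibitem{Hoeffding} W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\bibitem{Kearns} M. Kearns (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45.
\bibitem{Kucera} L. Ku\v cera (1995). Expected complexity of graph partitioning problems. \emph{Discrete Appl. Math.} 57.
\bibitem{MW} Z. Ma and Y. Wu (2015). Computational barriers in minimax submatrix detection. \emph{Ann. Statist.} 43.
\bibitem{MRS} P. Manurangsi, A. Rubinstein and T. Schramm (2021). The strongish planted clique hypothesis and its consequences. \emph{ITCS}.
\bibitem{MS} I. Martyn and M. Steel (2012). The impact and interplay of long and short branches on phylogenetic information content. arXiv:1206.3031.
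\bibitem{Mossel} E. Mossel (2004). Phase transitions in phylogeny. \emph{Trans. Amer. Math. Soc.} 356.
\bibitem{MoS} E. Mossel and M. Steel (2004). A phase transition for a random cluster model on phylogenetic trees. \emph{Math. Biosci.} 187.
\bibitem{MX} E. Mossel and J. Xu (2016). Local algorithms for block models with side information. \emph{ITCS}.
\bibitem{Roch} S. Roch (2006). A short proof that phylogenetic tree reconstruction by maximum likelihood is hard. \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.} 3.
\bibitem{RS} S. Roch and A. Sly (2017). Phase transition in the sample complexity of likelihood-based phylogeny inference. \emph{Probab. Theory Related Fields} 169. arXiv:1508.01964.
\bibitem{SL} M. Steel and C. Leuenberger (2016). The optimal rate for resolving a near-polytomy in a phylogeny. arXiv:1611.09950.
\bibitem{SS} M. Steel and L. Sz\'ekely (2002). Inverting random functions II: explicit bounds for discrete maximum likelihood estimation, with applications. \emph{SIAM J. Discrete Math.} 15.
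\bibitem{Wu} Y.-C. Wu, M. Rasmussen, M. Bansal and M. Kellis (2013). TreeFix: statistically informed gene tree error correction using species trees. \emph{Syst. Biol.} 62.
\end{thebibliography}

\end{document}
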